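\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[text={17cm,23cm},centering]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\essacc}{ess\,acc}
\DeclareMathOperator{\dv}{div}
\newcommand{\critL}{\crit_{\mathrm L}}
\newcommand{\dL}{\partial^{\mathrm L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathcal{R}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{A noise threshold for convergence in value of the subgradient method for Lipschitz functions}
\author{Claude}
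\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the subgradient method with injected isotropic Gaussian noise, $x_{i+1}=x_i-\varepsilon_iv_i+\varepsilon_is_i\xi_i$, where $v_i$ is a locally bounded estimate of the gradient that is unbiased at almost every point. Suppose that the step sizes $\varepsilon_i$ are nonincreasing and not summable, that $s_i\to+\infty$, and that $\varepsilon_is_i^2$ decreases to zero faster than $1/\log(i/\varepsilon_i)$.

We prove that, if $\sum_i\varepsilon_is_i^{-4}<+\infty$, then for \emph{every} locally Lipschitz objective function, almost every bounded run converges in value and accumulates only at points that are critical for the limiting subdifferential. Neither path-differentiability nor a Sard condition is required. Without the summability condition we still obtain criticality of the essential accumulation points, oscillation compensation and slowdown.

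The summability condition is also necessary, even for $C^1$ functions on $\R^4$, when $\varepsilon_i$ is proportional to $i^{-\gamma}$ with $9/10\leq\gamma\leq1$ and $s_i$ is nondecreasing and grows at most like the cube root of the elapsed time. In particular, for $\varepsilon_i=1/i$ and $s_i=(\log i)^a$ with $a\geq0$, the guarantee holds exactly when $a>1/4$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The asymptotic theory of the subgradient method for a nonsmooth, nonconvex function $f\colon\R^n\to\R$ rests on two hypotheses. The first is path-differentiability, that is, the validity of the chain rule along Lipschitz curves. The second is a Sard condition on the critical values. Together they imply that bounded subgradient sequences converge in value and have only Clarke critical limit points \cite{BHS,DDKL,BPR}. Neither can simply be dropped. Daniilidis and Drusvyatskiy \cite{DD} found a Lipschitz function with a bounded subgradient sequence that has no critical limit point. R\'ios-Zertuche \cite[Section 3]{RZ} found a path-differentiable function with a subgradient sequence that climbs a fractal arc of critical points, falls back along a noncritical curve, and repeats this forever.

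The function in \cite{RZ} is fitted to a single sequence, by prescribing its gradient in a tiny ball around each iterate. One may therefore ask whether such behavior can withstand random perturbations of the iterates, and how large these must be to rule it out. We show that Gaussian noise proportional to the step size does not rule it out. Slightly larger noise does, and it then makes \emph{both} hypotheses unnecessary.

\medskip
We need a few definitions to state this precisely.

Let $f\colon\R^n\to\R$ be locally Lipschitz. A vector $v$ is a \emph{Fr\'echet subgradient} at $x$ if $f(y)\geq f(x)+v\cdot(y-x)+o(\|y-x\|)$. The \emph{limiting subdifferential} $\dL f(x)$ consists of the limits of Fr\'echet subgradients at points tending to $x$. It is locally bounded, its graph is closed, and its convex hull is the Clarke subdifferential $\partial^cf(x)$; see \cite[Chapters 8 and 9]{RW}. Thus the closed set
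\[\critL f=\{x\in\R^n:0\in\dL f(x)\}\]
is contained in the Clarke critical set. The inclusion can be strict, as for $f(x)=-|x|$.

\begin{defn}[Gradient oracle]\label{def:oracle}
A \emph{gradient oracle} for $f$ is a family of random vectors $v(x)$, $x\in\R^n$, whose laws depend on $x$ in a Borel way, such that $\|v(x)\|$ is bounded by a deterministic constant on each bounded set, and
\[\E\,v(x)=\nabla f(x)\quad\textrm{for Lebesgue almost every }x.\]
\end{defn}

For example, $v$ can be a Borel selection of $\partial^cf$ that equals $\nabla f$ almost everywhere. If $f$ is path-differentiable, every Borel selection has this property \cite{BP}. Minibatch gradients of a finite sum of locally Lipschitz functions are another example.

\begin{defn}[Noisy subgradient method]\label{def:method}
Fix deterministic \emph{step sizes} $\varepsilon_i>0$ and \emph{noise levels} $s_i>0$. A \emph{noisy subgradient sequence} starts at a point $x_1\in\R^n$ and follows the recursion
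\begin{equation}\label{eq:method}
x_{i+1}=x_i-\varepsilon_iv_i+\varepsilon_is_i\xi_i,
\end{equation}
where, conditionally on the past, $v_i$ has the law of $v(x_i)$ and $\xi_i$ is an independent standard Gaussian vector. We write
\[t_i=\sum_{j<i}\varepsilon_j,\qquad \sigma_i=\varepsilon_is_i,\qquad T_i=\varepsilon_is_i^2,\]
and we call $t_i$ the \emph{time} and $T_i$ the \emph{temperature}. The parameters are \emph{admissible} if $\varepsilon_i$ and $T_i$ are eventually nonincreasing, $t_i\to+\infty$, and $T_i\log(i/\varepsilon_i)\to0$.
\end{defn}

\begin{defn}[Accumulation sets \cite{BPR}]
We denote by $\acc\{x_i\}_i$ the set of limit points of the sequence. A point belongs to the \emph{essential accumulation set} $\essacc\{x_i\}_i$ if each of its neighborhoods $U$ satisfies
\[\limsup_{N\to+\infty}\frac1{t_N}\sum_{i<N}\varepsilon_i\one_U(x_i)>0.\]
\end{defn}

\paragraph{Summary of the results.}

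\begin{thm}\label{thm:main}
Let $f\colon\R^n\to\R$ be locally Lipschitz, and let $\{x_i\}_i$ be a noisy subgradient sequence for a gradient oracle of $f$, with admissible parameters and $s_i\to+\infty$. The following hold almost surely on the event that $\{x_i\}_i$ is bounded.
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{m:conv} If
\begin{equation}\label{eq:threshold}
\sum_i\frac{\varepsilon_i}{s_i^4}<+\infty,
\end{equation}
then $\{f(x_i)\}_i$ converges and $\acc\{x_i\}_i\subseteq\critL f$.
\item\label{m:sard} The conclusions of item \ref{m:conv} also hold if, instead of \eqref{eq:threshold}, the set $f(\critL f)$ has empty interior.
\item\label{m:ess} In all cases, $\essacc\{x_i\}_i\subseteq\critL f$.
\item\label{m:slow} (Slowdown.) If two subsequences satisfy $x_{i_k}\to x$, $x_{i'_k}\to y$ and $i_k<i'_k$, with $x\neq y$ and $f(x)\leq f(y)$, then $t_{i'_k}-t_{i_k}\to+\infty$.
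\item\label{m:osc} (Oscillation compensation.) For every continuous $\zeta\colon\R^n\to\R$,
\[\lim_{N\to+\infty}\frac1{t_N}\sum_{i<N}\varepsilon_iv_i\,\zeta(x_i)=0.\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:example}
Let $\varepsilon_i=\varepsilon_1i^{-\gamma}$ with $9/10\leq\gamma\leq1$. Assume that $s_i$ is eventually nondecreasing, $T_i$ is eventually nonincreasing, and $s_i=O(t_i^{1/3})$. If \eqref{eq:threshold} fails, then there is a $C^1$ function $f\colon\R^4\to\R$ with the following property. For every $x_1$, with positive probability, the sequence \eqref{eq:method} with $v_i=\nabla f(x_i)$ is bounded, the values $f(x_i)$ do not converge, and $\nabla f\neq0$ at some limit point.
\end{thm}

These theorems answer the following questions.

\begin{enumerate}[label=Q\arabic*.,ref=Q\arabic*]
\item \emph{Can noise guarantee convergence in value and criticality of the limit points for all locally Lipschitz functions at once?}

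Yes, for bounded runs, by Theorem \ref{thm:main}\ref{m:conv}. These are the properties whose failure is recorded in \cite[Q2, Q3]{RZ}. The parameters need not be adapted to $f$ or to $n$. One can take $\varepsilon_i=1/i$ and $s_i=(\log i)^a$ for $i\geq2$, with any $a>1/4$. One can also take $\varepsilon_i=i^{-\gamma}$ and $s_i=i^a$, with $1/3<\gamma<1$ and $(1-\gamma)/4<a<\gamma/2$.

\item \emph{Is that much noise needed?}

Yes, within the class of parameters of Theorem \ref{thm:example}. Those parameters are admissible, and for them \eqref{eq:threshold} forces $s_i\to+\infty$. In that class, \eqref{eq:threshold} is therefore necessary and sufficient. For instance, if $s_i=t_i^a$ for large $i$, with $0\leq a\leq1/3$, the guarantee holds exactly when $a>1/4$. The case $a=0$ is stochastic gradient descent with standard Gaussian errors. Since $C^1$ functions are path-differentiable, assuming path-differentiability does not lower the threshold.

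\item \emph{What remains true below the threshold?}

Bolte, Pauwels and R\'ios-Zertuche \cite[Theorem 6]{BPR} proved slowdown, oscillation compensation and Clarke criticality of the essential accumulation set for path-differentiable functions. Stochastic versions under the same type of hypothesis are in \cite{BRZ,BLP}. Items \ref{m:ess}--\ref{m:osc} show that, for admissible parameters, any noise level tending to infinity can take the place of path-differentiability.

\item \emph{Can the sequence accumulate at points that are critical only in the sense of Clarke?}

Not for bounded runs under the hypotheses of items \ref{m:conv} or \ref{m:sard}. With bounded noise proportional to $\varepsilon_i$ it can converge to such a point, even for semialgebraic $f$ \cite{Li,LiHu}. Li and Hu \cite[Theorem 3.1]{LiHu} showed that, for definable $f$ and power-law square-summable steps, Gaussian noise of constant level prevents convergence to any prescribed point outside $\critL f$. We use more noise than they do. In return, we control all limit points simultaneously and need no definability.
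\end{enumerate}

We make no claim about the boundedness of $\{x_i\}_i$ or about its convergence to a single point; for the latter in the definable, noiseless case, see \cite{LS}. The constants in our estimates depend on the dimension. We have not optimized the range of $\gamma$ in Theorem \ref{thm:example}, and we do not prove that \eqref{eq:threshold} is necessary outside the class described there.

\paragraph{Related methods.}
The recursion \eqref{eq:method} is stochastic gradient Langevin dynamics \cite{WT} with a decreasing temperature. For smooth $f$ and much slower cooling, it is the annealing algorithm of \cite{GM}. At fixed temperature, nonsmooth potentials have been treated under convexity \cite{Lehec} or semiconvexity \cite{JLMS}. Randomized smoothing \cite{ENW,MT} and gradient sampling \cite{BCLOS} give stationarity in the sense of Clarke or Goldstein for large classes of Lipschitz functions. In those methods the perturbation only selects the points at which gradients are evaluated, and is then discarded. In \eqref{eq:method} it stays in the iterate, and it is much larger than the gradient step.

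Our proof uses weighted $L^2$ estimates and a path argument of the kind introduced for simulated annealing by Holley and Stroock \cite{HS}. The difficulty is that the Gibbs weight is not invariant under \eqref{eq:method}, while $\nabla f$ is merely measurable. Corrected invariant measures are familiar for smooth coefficients \cite{DF}. The main new ingredient here is Lemma \ref{lem:weight}, a correction whose accuracy depends only on the dimension and on a bound for the gradients. The example builds on Whitney's function \cite{Whitney}, following \cite{RZ}, and on the principle of the Brownian ratchet \cite{Reimann}. It also explains the exponent in \eqref{eq:threshold}. The discretization can produce a spurious drift of order $s_i^{-2}$, which can climb slopes of order $s_i^{-2}$ and so gains height at a rate of order $s_i^{-4}$.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm of a vector or a function. The indicator function of a set $A$ is $\one_A$, and its volume is $|A|$. Integrals are taken with respect to Lebesgue measure. Cubes are parallel to the axes, and $3\Lambda$ is the cube concentric with $\Lambda$ of three times its side. We put $a^+=\max(a,0)$. The letters $c$ and $C$ stand for positive constants that may change from line to line.

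\section{Descent for arbitrary Lipschitz functions}
\label{sec:descent}

We prove Theorem \ref{thm:main}. In Section \ref{sec:onestep} we show that one step of the method is almost a contraction of a weighted $L^2$ space, with a definite gain away from $\critL f$. In Section \ref{sec:pathwise} we turn this into an inequality that holds along almost every bounded run and substitutes for the chain rule.

\subsection{One step of the method}\label{sec:onestep}

In this subsection and in Appendix \ref{sec:proofweight}, we assume that $f$ is globally $L$-Lipschitz and that
\begin{equation}\label{eq:standing}
\|v(x)\|\leq L\quad\textrm{for all }x,\qquad \E\,v(x)=\nabla f(x)-p\quad\textrm{for almost every }x,
\end{equation}
where $p$ is a fixed vector with $\|p\|\leq1$. The bias $p$ is needed only for items \ref{m:slow} and \ref{m:osc}. The constants $c$, $C$ and $h_0$ depend only on $n$ and $L$.

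Given $\sigma,T>0$, put $h=\sigma/T$ and $\varepsilon=\sigma^2/T$. Thus $h$ is the inverse of the noise level, and $h^2=\varepsilon/T$. The transition operator is
\[Qu(x)=\E\,u(x-\varepsilon v(x)+\sigma\xi)=\int q(x,y)u(y)\,dy,\]
and its adjoint is $Q^*\rho(y)=\int\rho(x)q(x,y)\,dx$. By \emph{normalized coordinates} we mean that $f$ and $v$ are replaced by $f(\sigma\,\cdot)/\sigma$ and $v(\sigma\,\cdot)$, and that sets and test functions are rescaled accordingly. This preserves \eqref{eq:standing} and gives $\sigma=1$, $\varepsilon=h$ and $T=1/h$.

\begin{lem}\label{lem:weight}
There are $h_0\in(0,\frac12)$ and continuous functions $f_{\sigma,T}\colon\R^n\to\R$, defined for $0<\sigma\leq h_0T$, such that:
\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{w:close} $\|f_{\sigma,T}-f\|_\infty\leq C\sigma$ and $\|f_{\sigma,T}-f_{\sigma',T'}\|_\infty\leq C(|\sigma-\sigma'|+|T-T'|)$.
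\item\label{w:flux} In normalized coordinates, the weight $\nu=\exp(-2f_{\sigma,T}/T)$ satisfies
\[Q^*\nu-\nu=\dv J,\qquad \|J\|+|\dv J|\leq(h^3a+Ch\|p\|)\,\nu,\]
where $J$ is a smooth vector field, and $a$ is a function with $0\leq a\leq C|\log h|$ and $\int_\Lambda a^2\leq C|\Lambda|$ for every cube $\Lambda$ of side $1/h$.
\end{enumerate}
\end{lem}

The proof is postponed to Appendix \ref{sec:proofweight}.

\begin{prop}\label{prop:onestep}
If $h_0$ is small enough, then for every compact set $Z$ disjoint from $\critL f$ there is $\kappa\in(0,1]$ with the following property. For $0<\sigma\leq h_0T$ and $T\leq\kappa$, and for every bounded Borel function $u$ with compact support,
\begin{equation}\label{eq:onestep}
\int(Qu)^2\nu\leq\int u^2e^{-2r/T}\nu,\qquad\textrm{where}\quad r=\varepsilon\big(\kappa\one_Z-Ch^4-C\|p\|^2-e^{-\kappa/T}\big).
\end{equation}
\end{prop}

In normalized coordinates, define
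\[D(u)=\iint_{\|x-y\|\leq1}(u(x)-u(y))^2\nu(x)\,dx\,dy.\]
By Lemma \ref{lem:weight}\ref{w:close}, $\nu$ is within a constant factor of $e^{-2hf}$, so it varies by a bounded factor on each cube of side $3/h$. We will use the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\int_\Lambda(u-u_\Lambda)^2\leq C\ell^2\iint_{x,y\in\Lambda,\ \|x-y\|\leq1}(u(x)-u(y))^2\,dx\,dy,
\end{equation}
where $\Lambda$ is a cube of side $\ell\geq1$ and $u_\Lambda$ is the mean of $u$ on it. To obtain it, divide $\Lambda$ into equal cubes of side between $1/(4\sqrt n)$ and $1/(2\sqrt n)$. The double integral controls the sum of the variances on the small cubes and the sum of the squared differences of adjacent means. The Poincar\'e inequality for the discrete grid then gives \eqref{eq:poincare}.

The gain on $Z$ comes from the next lemma, which is where the limiting subdifferential enters.

\begin{lem}\label{lem:hardy}
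For every compact set $Z$ disjoint from $\critL f$ there is $\kappa_0\in(0,1]$ such that, whenever $0<\sigma\leq h_0T$ and $T\leq\kappa_0$,
\[\kappa_0h^2\int_{Z/\sigma}u^2\nu\leq D(u)+h^2e^{-\kappa_0/T}\int u^2\nu.\]
Here the integrals are in normalized coordinates, while $Z$ and $T$ refer to the original ones.
\end{lem}

\begin{proof}
We begin in the original coordinates. By compactness, there are $b,R>0$ such that $\dist(0,\dL f(y))\geq2b$ whenever $\dist(y,Z)\leq2R$. Suppose that $T\leq R$ and $\dist(y,Z)\leq R$. Let $y'$ minimize $f+b\|\cdot-y\|$ on the closed ball of radius $T$ around $y$. If $y'$ were an interior point, Fermat's rule and the sum rule for locally Lipschitz functions \cite[10.1 and 10.10]{RW} would give $\dist(0,\dL f(y'))\leq b$. Hence $\|y'-y\|=T$ and $f(y')\leq f(y)-bT$. Iterating from any $y_0\in Z$, we obtain points $y_0,\dots,y_M$, with $M=\lfloor R/T\rfloor$, such that
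\[\|y_{j+1}-y_j\|=T\qquad\textrm{and}\qquad\nu(y_0)\leq Ce^{-2bj}\nu(y_j).\]

Now pass to normalized coordinates and partition $\R^n$ into a grid of cubes of side $1/h$. For a cube $\Lambda$ of the grid, let $A_\Lambda=\int_\Lambda u^2\nu$, and let $D_\Lambda$ be the part of $D(u)$ with $x,y\in3\Lambda$. Then $\sum_\Lambda D_\Lambda\leq3^nD(u)$. For each cube $\Lambda_0$ that meets $Z/\sigma$, choose one chain starting in it, and let $\Lambda_j$ be the cube containing $y_j$. Since $\Lambda_{j+1}\subset3\Lambda_j$, inequality \eqref{eq:poincare} on $3\Lambda_j$ gives
\[\|u\|_{L^2(\Lambda_j)}\leq\|u\|_{L^2(\Lambda_{j+1})}+Ch^{-1}\big(D_{\Lambda_j}/\nu(y_j)\big)^{1/2}.\]
Sum over $j$, multiply by $\nu(y_0)^{1/2}$, and apply the Cauchy--Schwarz inequality. We get
\[A_{\Lambda_0}\leq C'h^{-2}\sum_{j<M}e^{-bj}D_{\Lambda_j}+C'e^{-2bM}A_{\Lambda_M},\]
where $C'$ may depend on $b$ and $R$. A given cube occurs as $\Lambda_j$ for at most $(2j+1)^n$ choices of $\Lambda_0$. Summing over $\Lambda_0$ and enlarging $C'$,
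\[\int_{Z/\sigma}u^2\nu\leq C'h^{-2}D(u)+C'e^{-bR/T}\int u^2\nu.\]
Take $\kappa_0=\min(1,R,bR,1/C')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:onestep}]
We compute the integrals in normalized coordinates. We have
\[Q(u^2)(x)-(Qu(x))^2=\frac12\iint(u(y)-u(y'))^2q(x,y)q(x,y')\,dy\,dy',\]
and $q(x,y)\geq c$ for $\|x-y\|\leq2$. Integrate against $\nu(x)$ and keep, on the right, only the region where $\|x-y\|\leq1$ and $\|y-y'\|\leq1$. This gives, for some $c_1\in(0,1]$ depending only on $n$ and $L$,
\begin{equation}\label{eq:variance}
\int(Qu)^2\nu\leq\int u^2\nu+\int u^2\dv J-2c_1D(u).
\end{equation}

Let $\varrho$ be a smooth probability density supported in the unit ball. Then
\[\int u^2\dv J=\int(u^2-\varrho*u^2)\dv J-\int\nabla(\varrho*u^2)\cdot J.\]
At a point $x$, both $|u^2-\varrho*u^2|$ and $\|\nabla(\varrho*u^2)\|$ are at most
\[C\int_{\|y-x\|\leq1}\Big((u(y)-u(x))^2+2|u(x)|\,|u(y)-u(x)|\Big)dy.\]
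Put $\tilde a=h^3a+Ch\|p\|$, so that $\tilde a\leq Ch$. Lemma \ref{lem:weight}\ref{w:flux} and the Cauchy--Schwarz inequality yield
\[\Big|\int u^2\dv J\Big|\leq ChD(u)+CD(u)^{1/2}\Big(\int\tilde a^2u^2\nu\Big)^{1/2}.\]
On a cube $\Lambda$ of side $1/h$, the two bounds on $a$ give
\[\int_\Lambda a^2u^2\leq2u_\Lambda^2\int_\Lambda a^2+2\int_\Lambda a^2(u-u_\Lambda)^2\leq C\int_\Lambda u^2+C|\log h|^2\int_\Lambda(u-u_\Lambda)^2.\]
We apply \eqref{eq:poincare}, insert the weight, and sum over a grid of such cubes. The result is
\[\int\tilde a^2u^2\nu\leq Ch^2(h^4+\|p\|^2)\int u^2\nu+Ch^4|\log h|^2D(u).\]
For small $h_0$, Young's inequality and \eqref{eq:variance} now give
\[\int(Qu)^2\nu\leq\big(1+Ch^2(h^4+\|p\|^2)\big)\int u^2\nu-c_1D(u).\]
Apply Lemma \ref{lem:hardy} and set $\kappa=c_1\kappa_0/2$. Since $h^2=\varepsilon/T$ and $1+z\leq e^z$, we obtain \eqref{eq:onestep}.
\end{proof}

\subsection{The descent inequality}\label{sec:pathwise}

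We return to the hypotheses of Theorem \ref{thm:main}, and write $f^p(x)=f(x)+p\cdot x$.

\begin{prop}\label{prop:descent}
For each closed ball $\Omega$ there is $C>0$ with the following property. Let $\|p\|\leq1$, and let $Z\subset\Omega$ be a compact set, possibly empty, disjoint from $\critL f^p$. Then there is $\kappa>0$ such that, almost surely on the event that $x_i\in\Omega$ for all $i$,
\begin{equation}\label{eq:descent}
\limsup_{k\to+\infty}\ \sup_{m\geq k}\Big[f^p(x_m)-f^p(x_k)+\sum_{i=k}^{m-1}\varepsilon_i\big(\kappa\one_Z(x_i)-Cs_i^{-4}-C\|p\|^2\big)\Big]\leq0.
\end{equation}
\end{prop}

\begin{proof}
Multiply $f$ by a smooth cutoff equal to $1$ near $\Omega$. Outside $\Omega$, replace the oracle by the gradient of the new function, or by $0$ where it does not exist. This does not affect the sequence before it leaves $\Omega$. Now $f^p$ and $v$ satisfy \eqref{eq:standing}, with $L$ independent of $p$.

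We consider only indices so large that $\varepsilon_i$, $T_i$ and $\sigma_i=(\varepsilon_iT_i)^{1/2}$ are nonincreasing and Proposition \ref{prop:onestep} applies to $f^p$ with the parameters $(\sigma_i,T_i)$. Denote the corresponding objects by $Q_i$, $q_i$, $r_i$ and $f_i=(f^p)_{\sigma_i,T_i}$. For a bounded Borel function $U$ on $\Omega$, let
\[\mathcal B_iU=T_i\log Q_i\big(\one_\Omega\,e^{(U+r_i)/T_i}\big),\qquad \Phi_i(U)=\frac{T_i}2\log\Big(\frac1{|\Omega|}\int_\Omega e^{2(U-f_i)/T_i}\Big).\]
The function $\mathcal B_iU$ is again bounded on $\Omega$. The number $\Phi_i(U)$ is the logarithm of the $L^{2/T_i}$ norm of $e^{U-f_i}$ for a probability measure, and such norms increase with the exponent. Together with \eqref{eq:onestep}, this gives
\begin{equation}\label{eq:Phi}
\Phi_i(\mathcal B_iU)\leq\Phi_i(U)\leq\Phi_{i+1}(U)+\|f_{i+1}-f_i\|_\infty.
\end{equation}

Fix a horizon $N$. As in optimal stopping, define functions on $\Omega$ by backward induction:
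\[U_N=f_N-T_N\log N,\qquad U_i=\max\big(f_i-T_i\log i,\ \mathcal B_iU_{i+1}\big).\]
We claim that, uniformly in $N$,
\begin{equation}\label{eq:Uclose}
|U_i-f^p|\leq\delta_i\coloneqq CT_i\log(i/\varepsilon_i)\quad\textrm{on }\Omega.
\end{equation}
The lower bound on $U_i$ is immediate. For the upper bound, we estimate a maximum of exponentials by their sum:
\[e^{2\Phi_i(U_i)/T_i}\leq i^{-2}+e^{2\Phi_i(\mathcal B_iU_{i+1})/T_i}.\]
By \eqref{eq:Phi}, it follows that
\[\Phi_i(U_i)^+\leq\Phi_{i+1}(U_{i+1})^++\|f_{i+1}-f_i\|_\infty+T_i\,i^{-2}.\]
Lemma \ref{lem:weight}\ref{w:close} and monotonicity give $\sum_{j\geq i}\|f_{j+1}-f_j\|_\infty\leq CT_i$. As $\Phi_N(U_N)\leq0$, we conclude that $\Phi_i(U_i)\leq CT_i$, and then that $\Phi_i(U_{i+1})\leq CT_i$.

Next, $r_i\leq T_i$ and $q_i(x,y)\leq C\sigma_i^{-n}e^{-\|x-y\|^2/(4\sigma_i^2)}$. By the Cauchy--Schwarz inequality,
\[e^{\mathcal B_iU_{i+1}(x)/T_i}\leq C\Big(\int q_i(x,y)^2e^{2f_i(y)/T_i}dy\Big)^{1/2}e^{\Phi_i(U_{i+1})/T_i}\leq C\sigma_i^{-n/2}e^{f^p(x)/T_i}.\]
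In the last step we used $f_i(y)\leq f^p(x)+L\|y-x\|+C\sigma_i$ and $\sigma_i\leq T_i$. Since $\sigma_i\geq\varepsilon_i$, this proves \eqref{eq:Uclose}.

Fix $k$, and for $k\leq m\leq N$ let
\[Y_m=\exp\Big(\frac1{T_k}\Big[U_m(x_m)-U_k(x_k)+\sum_{i=k}^{m-1}r_i(x_{i+1})\Big]\Big)\]
if $x_k,\dots,x_m\in\Omega$, and $Y_m=0$ otherwise. Because $T_m/T_k\leq1$, Jensen's inequality gives
\[Q_m\big(\one_\Omega\,e^{(U_{m+1}+r_m)/T_k}\big)\leq e^{\mathcal B_mU_{m+1}/T_k}\leq e^{U_m/T_k}\quad\textrm{on }\Omega.\]
Thus $Y_m$ is a nonnegative supermartingale with $Y_k\leq1$, and its maximum exceeds $k^2$ with probability at most $k^{-2}$. By \eqref{eq:Uclose}, outside an event of probability at most $k^{-2}$ we have
\[f^p(x_m)-f^p(x_k)+\sum_{i=k}^{m-1}r_i(x_{i+1})\leq\delta_k+\delta_m+2T_k\log k\]
for all $m\in[k,N]$ such that $x_k,\dots,x_m\in\Omega$. The functions $U_i$ no longer appear, so we may let $N\to+\infty$ and then apply the Borel--Cantelli lemma in $k$.

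By admissibility, the right-hand side tends to $0$ as $k\to+\infty$, uniformly in $m\geq k$, and $\sum_i\varepsilon_ie^{-\kappa/T_i}<+\infty$. Finally, the monotonicity of $\varepsilon_i$ gives $\sum_{i=k}^{m-1}\varepsilon_i\one_Z(x_{i+1})\geq\sum_{i=k}^{m-1}\varepsilon_i\one_Z(x_i)-\varepsilon_k$. This proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to work on the event that the sequence stays in a fixed closed ball $\Omega$. Let $L>0$ bound the oracle there. Each compact subset of $\Omega\setminus\critL f$ is covered by finitely many closed rational balls that miss $\critL f$. After discarding a null set, we may therefore use \eqref{eq:descent} for $p=0$ and all compact $Z\subset\Omega\setminus\critL f$, and also for $Z=\emptyset$ and all rational $p$ with $\|p\|\leq1$.

If $0\leq t_m-t_k\leq\tau$ and $k$ is large, then $\sum_{i=k}^{m-1}\sigma_i^2\leq\tau T_k$, which is $o(1/\log k)$. The Gaussian maximal inequality and the Borel--Cantelli lemma then show that, almost surely, for every $\tau>0$,
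\begin{equation}\label{eq:speed}
x_m-x_k=-\sum_{i=k}^{m-1}\varepsilon_iv_i+o(1)\quad\textrm{as $k\to+\infty$, uniformly for }0\leq t_m-t_k\leq\tau.
\end{equation}

\emph{Convergence of the values in items \ref{m:conv} and \ref{m:sard}.} Under \eqref{eq:threshold}, inequality \eqref{eq:descent} with $p=0$ and $Z=\emptyset$ gives $\limsup_mf(x_m)\leq\liminf_kf(x_k)$.

Suppose instead that $f(\critL f)$ has empty interior and that the values do not converge. As $f(\Omega\cap\critL f)$ is compact, it misses some interval $[a,b]$ with
\[\liminf_if(x_i)<a<b<\limsup_if(x_i).\]
Let $Z=\Omega\cap f^{-1}([a,b])$. There are arbitrarily large $k<m$ with $f(x_k)<a$, $f(x_m)>b$, and $x_i\in Z$ for $k<i<m$. Since eventually $Cs_i^{-4}\leq\kappa$, the bracket in \eqref{eq:descent} is then at least $b-a-\kappa\varepsilon_k$. This is a contradiction.

\emph{Criticality in items \ref{m:conv} and \ref{m:sard}.} Suppose that a limit point $x$ is not in $\critL f$. Choose $R>0$ so that $Z=\{y\in\Omega:\|y-x\|\leq3R\}$ misses $\critL f$. If $k$ is large and $\|x_k-x\|\leq R$, then by \eqref{eq:speed} the sequence remains in $Z$ for the next $R/L$ units of time. By \eqref{eq:descent}, the value drops by at least $\kappa R/L-o(1)$ during that time. This happens infinitely often, which contradicts the convergence of the values.

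\emph{Item \ref{m:ess}.} For compact $Z\subset\Omega\setminus\critL f$, inequality \eqref{eq:descent} with a fixed large $k$ gives
\[\kappa\sum_{i<N}\varepsilon_i\one_Z(x_i)\leq O(1)+C\sum_{i<N}\varepsilon_is_i^{-4}=o(t_N).\]

\emph{Item \ref{m:slow}.} If $t_{i'_k}-t_{i_k}\leq\tau$ for infinitely many $k$, then \eqref{eq:descent} gives
\[p\cdot(y-x)\leq f(y)-f(x)+p\cdot(y-x)\leq C\tau\|p\|^2\]
for all rational $p$ in the unit ball. This forces $y=x$.

\emph{Item \ref{m:osc}.} Fix $\tau>0$, and let $k_j$ be the first index with $t_{k_j}\geq j\tau$. Let $\lambda\in(0,1]$ be rational, and apply \eqref{eq:descent} to the $2n$ vectors $p$ of length $\lambda$ along the coordinate axes. As $j\to+\infty$,
\[\lambda\|x_{k_{j+1}}-x_{k_j}\|_\infty\leq f(x_{k_j})-f(x_{k_{j+1}})+C\lambda^2\tau+o(1).\]
Averaging over $j$ and then letting $\lambda\to0$, we see that $\|x_{k_{j+1}}-x_{k_j}\|$ tends to $0$ in the Ces\`aro sense. Let $\omega$ be the modulus of continuity of $\zeta$ on $\Omega$. By \eqref{eq:speed},
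\[\Big\|\sum_{k_j\leq i<k_{j+1}}\varepsilon_iv_i\zeta(x_i)\Big\|\leq\|x_{k_{j+1}}-x_{k_j}\|\,\max_\Omega|\zeta|+L\tau\,\omega(2L\tau)+o(1).\]
Hence the upper limit of the norms of the averages in item \ref{m:osc} is at most $L\,\omega(2L\tau)$. Let $\tau\to0$.
\end{proof}

\section{Example below the threshold}
\label{sec:example}

In this section we prove Theorem \ref{thm:example}. Constants may now depend on the sequences $\{\varepsilon_i\}_i$ and $\{s_i\}_i$ and on the auxiliary functions that we fix. All estimates are meant for large indices and large times.

\paragraph{Outline.}
We write the points of $\R^4$ as $(q,w,z)$, with $q=(q^1,q^2)\in\R^2$. The coordinate $z$ is a clock, in the sense that $1/z_i$ stays close to $t_i$. In the variable $q$ we place a Whitney function $F$, which increases along a fractal arc of critical points. We add small asymmetric ripples, whose wavelength is selected by the clock to match $\sigma_i$. They turn the noise into a drift, which carries $q_i$ back and forth along the arc. The coordinate $w$ sits in a double well that is tilted by $F(q)$, and its falls from one well to the other produce noncritical limit points.

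\paragraph{The scales.}
The hypotheses give $\varepsilon_i\leq Ct_i^{-9}$, $\log i\leq Ct_i$ and $\log(\varepsilon_i/\varepsilon_{i+1})\leq C\varepsilon_i$. Since $T_i$ is nonincreasing, also $0\leq\log(s_{i+1}/s_i)\leq C\varepsilon_i$. Thus $\varepsilon_i$, $s_i$ and $\sigma_i$ change by bounded factors over bounded intervals of time, and
\begin{equation}\label{eq:small}
\varepsilon_i+\sigma_i+T_i\leq Ct_i^{-8}.
\end{equation}
By mollifying the piecewise affine interpolation of $\log s_i$, we obtain a smooth function $s\geq c$ on $[0,+\infty)$ with $|s'|\leq Cs$ and $cs_i\leq s(t_i)\leq Cs_i$. As \eqref{eq:threshold} fails, $\int_0^\infty s^{-4}=+\infty$. Define
\[\beta(\tau)=\frac1{\log\big(3+\int_0^\tau s^{-4}\big)},\qquad\mu=\frac{\beta^4}{s^2},\qquad\delta=\mu^2.\]
Then $\beta$ decreases to $0$, $\beta(\tau)\geq c/\log\tau$, and $|\beta'|\leq C\beta$. Moreover,
\begin{equation}\label{eq:mu}
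\mu\to0,\qquad|\mu'|\leq C\mu,\qquad\mu(\tau)\geq\frac1\tau,\qquad\mu(\tau')\leq C\mu(\tau)\ \textrm{ for }\tau'\geq\tau,\qquad\int_0^\infty\mu^2=+\infty.
\end{equation}
The last property follows from $\int_3^\infty(\log I)^{-8}dI=+\infty$ by a change of variable.

\paragraph{A moving target near a fractal curve.}
There is a curve $\Gamma\colon[-2,2]\to\R^2$, of von Koch type, such that
\[c|\theta-\theta'|^{2/3}\leq\|\Gamma(\theta)-\Gamma(\theta')\|\leq C|\theta-\theta'|^{2/3};\]
see \cite[\S4]{Assouad}. The function $\Gamma(\theta)\mapsto\theta$ thus has increments bounded by a constant times the $3/2$ power of the distance. The H\"older form of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}, applied with zero first derivatives, extends it to a $C^1$ function $F\colon\R^2\to\R$ with $\frac12$-H\"older gradient and
\[F(\Gamma(\theta))=\theta,\qquad\nabla F(\Gamma(\theta))=0.\]
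Let $\varrho$ be a smooth probability density supported in $[-1,1]$, and put
\[a(\tau)=\sin\int_0^\tau\mu^2,\qquad y(\tau)=\int\Gamma\big(a(\tau)+\mu(\tau)^3\theta\big)\varrho(\theta)\,d\theta.\]
The mollification of $\Gamma$ at a scale $\ell$ is within $C\ell^{2/3}$ of $\Gamma$. Its derivatives with respect to the parameter and to $\ell$ are $O(\ell^{-1/3})$. Taking $\ell=\mu^3$, we find that $y$ is smooth, $\|y-\Gamma(a)\|\leq C\mu^2$ and $\|y'\|\leq C\mu$. Consequently
\begin{equation}\label{eq:nearF}
\|\nabla F(q)\|+|F(q)-a(\tau)|\leq C\mu(\tau)\qquad\textrm{if }\|q-y(\tau)\|_\infty\leq2\delta(\tau).
\end{equation}

\paragraph{Construction of $f$.}
For a large integer $j$, let $\lambda_j$ be the largest integer power of $5$ such that $2\lambda_j\leq\sigma_i$ whenever $t_i\leq j+4$. Then
\begin{equation}\label{eq:wavelength}
2\leq\sigma_i/\lambda_j\leq C\qquad\textrm{if }|t_i-j|\leq4.
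\end{equation}
Let $\chi\geq0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\Z}\chi(\tau-j)=1$. Let $\varsigma$ be a smooth odd function equal to $1$ on $[1,+\infty)$. With $\psi(\theta)=\sin\theta-\frac12\sin2\theta$ and a fixed large $j_0$, define
\[R(\theta,\tau)=\beta(\tau)\sum_{j\geq j_0}\chi(\tau-j)\,\lambda_j\psi(\theta/\lambda_j),\qquad\rho(q,\tau)=\sum_{l=1}^2\varsigma\Big(\frac{q^l-y^l(\tau)}{\delta(\tau)}\Big)R(q^l,\tau),\]
where $\rho=0$ for $\tau\leq j_0-1$. The objective function is
\begin{equation}\label{eq:deff}
f(q,w,z)=\frac{w^4}4-\frac{w^2}2+(4-w)F(q)+\frac{z^3}3+\rho(q,1/z),
\end{equation}
the last term being $0$ for $z\leq0$.

We have $|R|+|\partial_\tau R|\leq C\tau^{-8}$ and $|\partial_\theta R|\leq C\beta$. Since $\varsigma'$ vanishes outside $[-1,1]$, it follows from \eqref{eq:mu} that
\begin{equation}\label{eq:rho}
|\rho|\leq C\tau^{-8},\qquad\|\nabla_q\rho\|\leq C\beta+C\tau^{-6},\qquad|\partial_\tau\rho|\leq C\tau^{-8}/\mu\leq C\tau^{-7}.
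\end{equation}
So the last term of \eqref{eq:deff} is $o(z)$, and its gradient tends uniformly to $0$, as $z\to0$. Hence $f$ is $C^1$.

Write $x_i=(q_i,w_i,z_i)$ and $\tau_i=1/z_i$.

\begin{prop}\label{prop:tracking}
Let $k_0$ be large, and suppose that
\begin{equation}\label{eq:start}
|\tau_{k_0}-t_{k_0}|<\tfrac12,\qquad\|q_{k_0}-y(\tau_{k_0})\|_\infty<\delta(\tau_{k_0}),\qquad|w_{k_0}|<1.
\end{equation}
Then, with conditional probability at least $1/2$, for all $i\geq k_0$ we have
\begin{equation}\label{eq:good}
|\tau_i-t_i|\leq1,\qquad\|q_i-y(\tau_i)\|_\infty\leq2\delta(\tau_i),\qquad|w_i|\leq2.
\end{equation}
\end{prop}

For the proof we need to compute the drift created by the ripples. We do so with a corrector, as in periodic homogenization \cite{BenLP}.

\begin{lem}\label{lem:ratchet}
For large $i$ and $|\tau-t_i|\leq2$, let $b_{i,\tau}(\theta)=-\varepsilon_i\partial_\theta R(\theta,\tau)$. There are smooth functions $X_{i,\tau}\colon\R\to\R$ such that:
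\begin{enumerate}[label=\roman*.,ref=(\roman*)]
\item\label{r:size} $|X_{i,\tau}|\leq C\varepsilon_i$, $|X'_{i,\tau}|\leq1$, and $|X_{i+1,\tau'}-X_{i,\tau}|\leq C\varepsilon_i(\varepsilon_i+|\tau'-\tau|)$.
\item\label{r:drift} For all $\theta\in\R$, with $\xi$ a standard Gaussian variable,
\[b_{i,\tau}(\theta)+\E\,X_{i,\tau}\big(\theta+b_{i,\tau}(\theta)+\sigma_i\xi\big)-X_{i,\tau}(\theta)\leq-c\,\varepsilon_i\frac{\mu(t_i)}{\beta(t_i)}.\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $\sigma_i$ as the unit of length and drop the indices. Then
\[b(\theta)=\sum_j\alpha_j(\cos2r_j\theta-\cos r_j\theta),\qquad\alpha_j=\frac{\beta(\tau)\chi(\tau-j)}{s_i},\qquad r_j=\frac{\sigma_i}{\lambda_j}.\]
At most two terms are nonzero, their frequencies $r_j$ lie in $[2,C]$, and $\alpha=\sum_j\alpha_j=\beta(\tau)/s_i$ tends to $0$. If the two frequencies coincide, we merge the terms. Otherwise their ratio is a power of $5$. All the functions below are trigonometric polynomials of bounded degree in the smaller frequency, and $\langle\cdot\rangle$ denotes their mean.

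Gaussian averaging, denoted by $P$, multiplies the component of frequency $r$ by $e^{-r^2/2}$. Let $N$ be the operator that annihilates constants and inverts $I-P$ on the other components. Then $H=PN$ is symmetric, and its multiplier at $r\neq0$ is $\eta(r)=1/(e^{r^2/2}-1)$. Define $X=X_1+X_2+X_3$ by
\[X_1=Nb,\qquad X_2=N\big(b\,(Hb)'\big),\qquad X_3=NY,\quad\textrm{where }Y=b\,(PX_2)'+\tfrac12b^2(Hb)''.\]
The function $X_k$ and its derivatives are $O(\alpha^k)$. We have $\langle b\rangle=0$, and $\langle b\,(Hb)'\rangle=0$ by parity. Taylor's formula therefore gives
\[b(\theta)+(PX)(\theta+b(\theta))-X(\theta)=\langle Y\rangle+O(\alpha^4).\]
An integration by parts shows that
\[\langle Y\rangle=-\big\langle b\,((Hb)')^2\big\rangle+\tfrac12\big\langle b^2(Hb)''\big\rangle.\]
Three frequencies contribute to these means only if one is the sum of the other two. Among $r$, $2r$, $5^kr$ and $2\cdot5^kr$, with $k\geq1$, this happens only within the first pair or within the second. So we may treat each term of $b$ separately. For the $j$th term, with $\eta_1=\eta(r_j)$ and $\eta_2=\eta(2r_j)$, direct computation gives
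\[\big\langle b\,((Hb)')^2\big\rangle=\alpha_j^3r_j^2\Big(\eta_1\eta_2-\frac{\eta_1^2}4\Big),\qquad\big\langle b^2(Hb)''\big\rangle=-\alpha_j^3r_j^2\Big(\frac{\eta_1}2+\eta_2\Big).\]
Its contribution to $\langle Y\rangle$ is thus
\[-\alpha_j^3r_j^2\Big(\frac{\eta_1(1-\eta_1)}4+\eta_1\eta_2+\frac{\eta_2}2\Big)\leq-c\alpha_j^3,\]
because $c\leq\eta_1\leq1/(e^2-1)<1$. Hence $\langle Y\rangle+O(\alpha^4)\leq-c\alpha^3$. In the original units the bound is $-c\sigma_i\alpha^3=-c\varepsilon_i\beta(\tau)^3s_i^{-2}$, which proves item \ref{r:drift}.

In the original units we also have $|X|\leq C\sigma_i\alpha\leq C\varepsilon_i$ and $|X'|\leq C\alpha\leq1$. To compare $X_{i,\tau}$ with $X_{i+1,\tau'}$, let $\lambda$ be the largest $\lambda_j$ involved in either of them. Both are given by the same formula, as combinations of boundedly many functions $\cos(k\theta/\lambda)$ and $\sin(k\theta/\lambda)$. Each coefficient is $\sigma$ times a polynomial in the $\alpha_j$ with no constant term, which depends smoothly on $\sigma/\lambda\in[2,C]$. In passing from $(i,\tau)$ to $(i+1,\tau')$, the number $\sigma$ changes by a factor $1+O(\varepsilon_i)$, and each $\alpha_j$ changes by $O((\varepsilon_i+|\tau'-\tau|)/s_i)$. This proves item \ref{r:size}.
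\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tracking}]
The constants in this proof do not depend on $k_0$. Let $m^*>k_0$ be the first index at which \eqref{eq:good} fails. All martingale increments below are set to zero for $i\geq m^*$.

If martingale increments satisfy $\E\,d_i^2\leq C\varepsilon_it_i^{-\nu}$ for some $\nu>1$, then with probability $1-O(t_{k_0}^{-1/2})$,
\begin{equation}\label{eq:martingale}
\Big|\sum_{i=k}^{m-1}d_i\Big|\leq t_k^{3/4-\nu/2}\qquad\textrm{for all }m\geq k\geq k_0.
\end{equation}
Indeed, the total variance after time $t$ is $O(t^{1-\nu})$, so it suffices to apply Kolmogorov's maximal inequality from each of the times $2^jt_{k_0}$, $j\geq0$, and add up the probabilities. We will use \eqref{eq:martingale} for six martingales. We may also assume that $\|\xi_i\|^2\leq8\log i\leq Ct_i$ for all $i\geq k_0$. For large $k_0$, all of this holds with probability at least $1/2$. We work on that event, suppose that $m^*$ is finite, and show that \eqref{eq:good} holds at $m^*$, which is a contradiction.

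\emph{The clock.} For $k_0\leq i<m^*$, \eqref{eq:rho} gives
\[z_{i+1}-z_i=-\varepsilon_i\big(z_i^2+O(t_i^{-5})\big)+\sigma_i\xi_i^z=O(t_i^{-7}).\]
Expanding $1/z$ to second order and using $\sigma_i^2=\varepsilon_iT_i$ with \eqref{eq:small}, we get
\[\tau_{i+1}-\tau_i=\varepsilon_i\big(1+O(t_i^{-3})\big)-\tau_i^2\sigma_i\xi_i^z=O(t_i^{-5}).\]
We apply \eqref{eq:martingale} to $\tau_i^2\sigma_i\xi_i^z$, with $\nu=4$, and obtain
\begin{equation}\label{eq:clock}
|(\tau_m-\tau_k)-(t_m-t_k)|\leq Ct_k^{-5/4}\qquad\textrm{for }k_0\leq k\leq m\leq m^*.
\end{equation}
In particular, the first condition in \eqref{eq:good} holds at $m^*$.

\emph{The double well.} We have $w_{i+1}=w_i-\varepsilon_i(w_i^3-w_i-F(q_i))+\sigma_i\xi_i^w$. By \eqref{eq:nearF}, $|F(q_i)|\leq3/2$ before $m^*$, so the drift points toward $0$ when $|w_i|\geq3/2$. Suppose that $w_{m^*}>2$, and choose $k$ such that $w_{k-1}\leq3/2<w_i$ for $k\leq i\leq m^*$. Then \eqref{eq:martingale} with $\nu=8$ gives $w_{m^*}\leq3/2+Ct_k^{-13/4}$, which is absurd. The case $w_{m^*}<-2$ is symmetric.

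\emph{The target.} Fix $l\in\{1,2\}$ and write $m=m^*$ and $e_i=q_i^l-y^l(\tau_i)$. Suppose that $e_m>2\delta(\tau_m)$. Choose $k>k_0$ such that $e_{k-1}\leq\delta(\tau_{k-1})$ and $e_i>\delta(\tau_i)$ for $k\leq i\leq m$. A single step changes $q_i$ and $\tau_i$ by $O(t_i^{-5})$, so
\begin{equation}\label{eq:entry}
e_k\leq\delta(\tau_k)+Ct_k^{-5}.
\end{equation}
For $k\leq i<m$, the $l$th factor $\varsigma$ in $\rho$ equals $1$ near the current point. By \eqref{eq:nearF},
\[q^l_{i+1}=q_i^l+b_{i,\tau_i}(q_i^l)+\sigma_i\xi_i^l+O(\varepsilon_i\mu(t_i)).\]
Let $d_i$ be $\sigma_i\xi_i^l+X_{i,\tau_i}\big(q_i^l+b_{i,\tau_i}(q_i^l)+\sigma_i\xi_i^l\big)$ minus its conditional mean. These increments are defined for all $k_0\leq i<m^*$, regardless of $k$, and $\E\,d_i^2\leq4\sigma_i^2$. By Lemma \ref{lem:ratchet}, the corrected coordinate $\tilde q_i=q_i^l+X_{i,\tau_i}(q_i^l)$ satisfies
\[\tilde q_{i+1}-\tilde q_i\leq\varepsilon_i\mu(t_i)\Big(C-\frac c{\beta(t_i)}\Big)+d_i\qquad\textrm{for }k\leq i<m.\]
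Here the change of corrector contributes $O(\varepsilon_it_i^{-5})$, which is $O(\varepsilon_i\mu(t_i))$. Summing and using \eqref{eq:martingale} with $\nu=8$,
\[q_m^l-q_k^l\leq\sum_{i=k}^{m-1}\varepsilon_i\mu(t_i)\Big(C-\frac c{\beta(t_i)}\Big)+Ct_k^{-13/4}.\]
On the other hand, the derivative of $y^l+2\delta$ is $O(\mu)$. By \eqref{eq:clock} and \eqref{eq:mu}, the variation of this function between $\tau_k$ and $\tau_m$ is at most
\[C\sum_{i=k}^{m-1}\varepsilon_i\mu(t_i)+C\mu(t_k)t_k^{-5/4}.\]
As $\beta\to0$, the last two sums have a nonpositive total when $k_0$ is large. Together with \eqref{eq:entry}, this gives
\[e_m-2\delta(\tau_m)\leq-\delta(\tau_k)+Ct_k^{-13/4}+C\mu(t_k)t_k^{-5/4}.\]
The right-hand side is negative, because $\delta(\tau_k)\geq c\mu(t_k)^2$ and $\mu(t_k)\geq1/t_k$. This contradicts our supposition.

Where $e_i<-\delta(\tau_i)$, the factor $\varsigma$ equals $-1$. Since $b_{i,\tau}$ is even, $-q_i^l$ then obeys the same recursion as above, with noise $-\xi_i^l$. The same argument therefore excludes $e_m<-2\delta(\tau_m)$.
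\end{proof}

\paragraph{Conclusion.}
The conditions \eqref{eq:start} define a nonempty open subset of $\R^4$. Whatever $x_1$ is, $x_{k_0}$ has an everywhere positive density. By Proposition \ref{prop:tracking}, with positive probability \eqref{eq:good} holds for all $i\geq k_0$. On that event the sequence is bounded, $z_i\to0$, $\rho(q_i,\tau_i)\to0$, and, almost surely, $w_{i+1}-w_i\to0$. By \eqref{eq:nearF} and $a'\to0$,
\[F(q_i)-a(t_i)\to0.\]
Since $\int_0^\infty\mu^2=+\infty$, there are arbitrarily late time intervals on which $a$ increases from $-1$ to $1$.

For $|w|\leq2$ we have $-\frac14\leq\frac{w^4}4-\frac{w^2}2\leq2$ and $4-w\geq2$. Hence $f(x_i)\leq o(1)$ at the beginning of these intervals, and $f(x_i)\geq\frac74-o(1)$ at their end. The values do not converge.

If all limit points were critical, then $\partial_wf(x_i)\to0$, that is, $w_i^3-w_i-a(t_i)\to0$. On a late interval as above, $w_i$ would start below $-1$ and end above $1$. It would therefore pass close to $-\frac12$, and afterwards close to $\frac12$. At those moments $a(t_i)$ would be close to $\frac38$ and to $-\frac38$, in that order. This is impossible because $a$ is increasing on the interval. So some limit point is not critical, and Theorem \ref{thm:example} is proved.

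\appendix
\section{Proof of Lemma \ref{lem:weight}}\label{sec:proofweight}

We use normalized coordinates until the last step. Let $g_t$ be the Gaussian density with covariance $tI$, and let $P_t$ be the convolution with $g_t$, with $P_0$ the identity. Put $g=g_1$, $P=P_1$ and $\bar P=\int_0^1P_t\,dt$. Then
\[P-I=\tfrac12\Delta\bar P,\qquad Q^*\rho(y)=\int\rho(x)\,\E\,g(y-x+hv(x))\,dx.\]
The divergence of a matrix field is taken row by row. We call a smooth scalar, vector or matrix field \emph{regular} if it and each of its derivatives are bounded by constants depending only on $n$, $L$ and the order of the derivative. The symbol $\reg$ denotes a regular field that may change at each occurrence.

\paragraph{The first correction.}
Let $K$ be the even Schwartz function with
\[\int K(z)e^{-\mathrm i\omega\cdot z}\,dz=\frac{\|\omega\|^2/2}{e^{\|\omega\|^2/2}-1}.\]
It has integral $1$. Define
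\[G=K*f,\qquad\pi=e^{-2hG}.\]
Then $|G-f|\leq C$ and $\nabla G$ is regular. The Fourier multiplier of $\bar P$ is $(1-e^{-\|\omega\|^2/2})/(\|\omega\|^2/2)$, so $\bar PK=g$. This gives the identity that motivates the choice of $K$:
\begin{equation}\label{eq:key}
\bar PG=Pf.
\end{equation}

Since $\pi(x)\leq e^{Ch\|x-y\|}\pi(y)$, every Borel field $A$ bounded by $C$ satisfies
\begin{equation}\label{eq:heat}
\|D^kP_j(\pi A)\|\leq C_k\,j^{-k/2}\,\pi\qquad\textrm{for }1\leq j\leq2h^{-2},\ k\geq0.
\end{equation}
We can also write $\pi(x)/\pi(y)=1-2h(G(x)-G(y))+h^2\theta(x,y)$, where $\theta$ and its derivatives of order $k$ are bounded by $C_ke^{C\|x-y\|}$. Therefore
\begin{equation}\label{eq:commutator}
P(\pi A)=\pi\Big(PA-2h\big[P(GA)-G\,PA\big]+h^2\reg\Big),
\end{equation}
and the expression in square brackets is regular. The same holds with $\bar P$ in place of $P$ when $A$ is regular. To see this, write $\bar Pu(y)=\int_0^1\E\,u(y+\sqrt t\,\xi)\,dt$ and differentiate under the expectation.

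Let $\Sigma(x)=\E\,v(x)\otimes v(x)$. We expand $g(y-x+hv)$ to second order in $h$, with integral remainder. The remainder is a divergence in $y$, and by \eqref{eq:standing} we obtain
\[Q^*\pi=P\pi+h\dv P(\pi\nabla f)-h\dv(p\,P\pi)+\frac{h^2}2\dv\dv P(\pi\Sigma)+h^3\dv(\pi\reg).\]
Moreover, $P\pi-\pi=-h\dv\bar P(\pi\nabla G)$. By \eqref{eq:key} we have $P\nabla f=\bar P\nabla G$, so \eqref{eq:commutator} gives
\[P(\pi\nabla f)-\bar P(\pi\nabla G)=\pi(-2hW+h^2\reg),\qquad W=P(G\nabla f)-\bar P(G\nabla G).\]
It also gives $P(\pi\Sigma)=\pi(P\Sigma+h\reg)$. Thus
\begin{equation}\label{eq:firstresidual}
Q^*\pi-\pi=-2h^2\dv(\pi W)+\frac{h^2}2\dv\dv(\pi P\Sigma)+\dv\big(\pi(h^3\reg+h\|p\|\reg)\big).
\end{equation}

\paragraph{The field $W$ is the divergence of a regular field.}
Since $G\nabla f=\frac12\nabla(f^2)-(f-G)\nabla f$, we have
\[W=\tfrac12\nabla M-P\big((f-G)\nabla f\big),\qquad M=P(f^2)-\bar P(G^2).\]
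By \eqref{eq:key}, $M=P((f-\lambda)^2)-\bar P((G-\lambda)^2)$ for every constant $\lambda$. To bound $M$ and its derivatives at a point $y$, we take $\lambda=f(y)$. This shows that $M$ is regular.

For the other term we use the symmetrization by which Irving and Kirkwood \cite{IK} write pair forces as the divergence of a stress tensor. Put $d_z(x)=f(x+z)-f(x)$ and $V_z=d_z\nabla f$, so that $(f-G)\nabla f=-\int K(z)V_z\,dz$. For each $z$ we have, in the sense of distributions,
\[V_{-z}(x)=-V_z(x-z)-\tfrac12\nabla(d_{-z}^2)(x),\qquad V_z(x)-V_z(x-z)=\dv\int_0^1V_z(x-tz)\otimes z\,dt.\]
As $K$ is even, averaging over $z$ and $-z$ gives $(f-G)\nabla f=\dv S$, where
\[S(x)=\int K(z)\Big(\frac14d_z(x)^2I-\frac12\int_0^1V_z(x-tz)\otimes z\,dt\Big)dz.\]
The field $S$ is bounded by $CL^2\int|K(z)|\,\|z\|^2dz$, so $PS$ is regular. Hence $W=\dv(\frac12MI-PS)$ is the divergence of a regular matrix field.

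For regular $A$ we have $\pi\dv A=\dv(\pi A)+h\pi\reg$. Thus \eqref{eq:firstresidual} becomes
\begin{equation}\label{eq:residual}
Q^*\pi-\pi=h^2\dv\dv(\pi B)+\dv J_0,\qquad B=\tfrac12P\Sigma-MI+2PS,
\end{equation}
where $B$ is regular and $\|J_0\|+|\dv J_0|\leq C(h^3+h\|p\|)\pi$.

\paragraph{The second correction.}
Let $w_j=(1-jh^2)^+$ and define
\begin{equation}\label{eq:phi}
\varphi=\frac1\pi\sum_{j\geq0}w_jP_j\dv\dv(\pi B),\qquad\nu=\pi(1+h^2\varphi).
\end{equation}
The term $j=0$ of $\varphi$ is bounded because $B$ is regular. By \eqref{eq:heat}, the $j$th term is $O(1/j)$. So $|\varphi|\leq C|\log h|$, and $h^2|\varphi|\leq\frac12$ if $h_0$ is small.

The logarithm disappears in the mean square. Let $\Lambda$ be a cube of side $1/h$, and in the terms with $j\geq1$ split $\pi B$ into its restrictions to $3\Lambda$ and to the complement. For the first part we use Plancherel's theorem, the bound
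\[\|\omega\|^2\sum_{j\geq1}w_je^{-j\|\omega\|^2/2}\leq\frac{\|\omega\|^2}{e^{\|\omega\|^2/2}-1}\leq2,\]
and the fact that $\pi$ varies by a bounded factor on $3\Lambda$. This part of $\varphi$ therefore has $L^2(\Lambda)$ norm at most $C|\Lambda|^{1/2}$. For the second part, the $j$th term is bounded on $\Lambda$ by
\[C\int_{\|z\|\geq1/h}\|D^2g_j(z)\|e^{Ch\|z\|}dz\leq Ch^2\int\|z\|^2\|D^2g_j(z)\|e^{Ch\|z\|}dz\leq Ch^2,\]
and there are at most $h^{-2}$ such terms. We conclude that
\begin{equation}\label{eq:meansquare}
\int_\Lambda\varphi^2\leq C|\Lambda|.
\end{equation}

We can now compute $Q^*\nu-\nu$. Summation by parts gives
\[(P-I)(h^2\pi\varphi)=-h^2\dv\dv(\pi B)+\dv J_1,\qquad J_1=h^2\sum_{j\geq1}(w_{j-1}-w_j)\dv P_j(\pi B).\]
The differences $w_{j-1}-w_j$ lie in $[0,h^2]$ and vanish for $j>2h^{-2}$. By \eqref{eq:heat},
\[\|J_1\|+|\dv J_1|\leq Ch^4\pi\sum_{1\leq j\leq2h^{-2}}j^{-1/2}\leq Ch^3\pi.\]
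Also $(Q^*-P)(h^2\pi\varphi)=\dv J_2$, where
\[J_2(y)=h^3\int\pi(x)\varphi(x)\,\E\Big[v(x)\int_0^1g(y-x+thv(x))\,dt\Big]dx.\]
This field satisfies $\|J_2\|+|\dv J_2|\leq Ch^3\pi\tilde\varphi$, with $\tilde\varphi=|\varphi|*e^{-\|\cdot\|}$. Adding these identities to \eqref{eq:residual}, we find
\[Q^*\nu-\nu=\dv(J_0+J_1+J_2).\]
We have $\tilde\varphi\leq C|\log h|$. Since \eqref{eq:meansquare} holds for all translates of $\Lambda$, Minkowski's inequality shows that it holds for $\tilde\varphi$ as well. As $\pi\leq2\nu$, this proves item \ref{w:flux} with $a=C(1+\tilde\varphi)$.

\paragraph{Dependence on the parameters.}
In the original coordinates, $K$ becomes $K_\sigma=\sigma^{-n}K(\cdot/\sigma)$ and $P_t$ becomes $P_{t\sigma^2}$. Denote by $G_\sigma$, $M_\sigma$ and $S_\sigma$ the fields defined by the formulas above with these kernels and the original function $f$. The construction reads
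\begin{gather*}
\pi=e^{-2G_\sigma/T},\qquad B_\sigma=\tfrac12P_{\sigma^2}\Sigma-\sigma^{-2}M_\sigma I+2\sigma^{-2}P_{\sigma^2}S_\sigma,\\
\varphi=\frac{\sigma^2}\pi\sum_{j\geq0}w_jP_{j\sigma^2}\dv\dv(\pi B_\sigma),\qquad f_{\sigma,T}=G_\sigma-\frac T2\log(1+h^2\varphi).
\end{gather*}
Since $Th^2|\log h|\leq\sigma$, we have $\|f_{\sigma,T}-f\|_\infty\leq C\sigma$.

Let $\partial$ stand for $\sigma\partial_\sigma$ or $T\partial_T$, with the point, $f$ and the oracle held fixed. We claim that $|\partial\varphi|\leq C|\log h|$. By scaling, it is enough to check this at $\sigma=1$.

The operator $\sigma\partial_\sigma$ replaces the kernel $K$ by the Schwartz function $-\dv(zK)$, which has integral zero, and it acts in the same way on $g$. It follows that $\partial G_\sigma$ is regular and that $\partial S_\sigma$ is bounded. Differentiating the formula for $M_\sigma$ with the constant $\lambda$ subtracted shows that $\partial M_\sigma$ is regular. Hence $\partial B_\sigma$ is regular. No derivative ever falls on $\nabla f$ or on $\Sigma$.

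The term $j=0$ of $\varphi$ is a polynomial in $\sigma$, $1/T$, $\nabla G_\sigma$, $B_\sigma$ and their spatial derivatives, so its image under $\partial$ is bounded. For $j\geq1$, the $j$th term at a point $y$ is
\[w_j\,\sigma^2\int\operatorname{tr}\big(D^2g_{j\sigma^2}(y-x)B_\sigma(x)\big)\frac{\pi(x)}{\pi(y)}\,dx.\]
The factor $w_j$ is locally Lipschitz in the parameters, vanishes for $j\geq h^{-2}$, and satisfies $|\partial w_j|\leq2$ almost everywhere. We have $|\partial(\pi(x)/\pi(y))|\leq Ce^{Ch\|x-y\|}$. Both $D^2g_{j\sigma^2}(z)$ and its image under $\partial$ are, at $\sigma=1$, equal to $j^{-1}g_j(z)$ times a fixed polynomial in $z/\sqrt j$. So the image under $\partial$ of the $j$th term is $O(1/j)$, and the claim follows by summation.

Consequently, for almost all parameters,
\[|\sigma\partial_\sigma f_{\sigma,T}|\leq C\sigma+CTh^2|\log h|\leq C\sigma,\qquad|T\partial_Tf_{\sigma,T}|\leq CTh^2|\log h|\leq CT.\]
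At each point, $f_{\sigma,T}$ is locally Lipschitz in $(\sigma,T)$, and the region $\{0<\sigma\leq h_0T\}$ is convex. These bounds therefore give the second inequality in item \ref{w:close}, and the lemma is proved.\qed

\end{document}
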